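# Chaining Achieves the Capacity of a Class of Primitive Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primitive relay channel in which the relay observes the source through a binary erasure channel, and the destination observes it, independently, through a binary memoryless symmetric channel $W$ that is neither perfect nor useless. Mondelli, Hassani and Urbanke improved on decode-and-forward and compress-and-forward by chaining the two. We prove a matching converse under two assumptions: the output distributions of $W$ have finite relative entropy, as for the binary symmetric and binary-input Gaussian channels, and the erasure probability is below a positive, non-explicit threshold that depends only on $W$. This determines the capacity at every rate of the relay link. As that rate grows, the optimal strategy is first decode-and-forward, then chaining, then compress-and-forward. In the middle range, the capacity is strictly above both classical rates and strictly below the cut-set bound. The assumption on $W$ is necessary: when it fails, as it does for an erasure channel, the same chained rate is strictly suboptimal.

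## I. Introduction

In the relay channel [1], a source communicates with a destination with the help of a third node. In its primitive version [2], the source sends $X$, the relay receives $Z$, the destination receives $Y$, and the relay has a noiseless link of capacity $C_{\rm RD}$ to the destination.

The basic bounds are due to Cover and El Gamal [3]: the cut-set bound, decode-and-forward, compress-and-forward, and a combination of the last two. The cut-set bound is tight when the relay can decode at the full rate, and when $Z$ is a function of $(X,Y)$ [4]. Capacities below the cut-set bound are known when the relay observes only noise or state [5], [6], and for state-dependent channels with orthogonal components [7]. A combination of decoding and compressing is optimal in [7] and for the diamond channels of [8].

Much less is known when $Y$ and $Z$ are independent noisy observations of the same input. For this case, bounds tighter than cut-set were proved in [9]–[13], and the smallest $C_{\rm RD}$ at which the capacity saturates was found in [11], [13], [14]. These works leave the capacity open between the point where decode-and-forward stops being optimal and the point of saturation. For this range, Mondelli, Hassani and Urbanke [15] proposed to chain a compress-and-forward block to a decode-and-forward block. El Gamal, Gohari and Nair [16] later showed that the combined scheme of [3] also achieves the chained rate.

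The main contribution of this paper is a converse that matches the chained rate. Let the source-relay link be a binary erasure channel BEC$(\varepsilon)$, and let the direct link be a nontrivial binary memoryless symmetric (BMS) channel $W$ with
$$D_W:=D\big(W(\cdot|0)\,\|\,W(\cdot|1)\big)<\infty .$$
For all sufficiently small $\varepsilon$, we determine the capacity at every $C_{\rm RD}$. To the best of our knowledge, the whole capacity curve was not previously known for any pair of nontrivial, conditionally independent BMS links. We also show that the formula fails whenever $D_W=\infty$.

Section II reviews the existing bounds. Section III states the results and reduces the converse to one inequality, which is proved in Section IV. Section V concludes.

## II. Existing Upper and Lower Bounds

Logarithms are natural. We write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary relative entropy. Throughout, $Z$ is the output of a BEC$(\varepsilon)$ with $0<\varepsilon<1$, $Y$ is the output of a BMS channel $W$ of capacity $q\in(0,\ln2)$, and $Y,Z$ are independent given $X$. We set
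$$\bar q=\ln2-q,\qquad C_{\rm SR}=(1-\varepsilon)\ln2,$$
and denote the capacity of the relay channel by $C(C_{\rm RD})$.

### A. Cut-Set Upper Bound and Its Improvement

The cut-set bound is $C(C_{\rm RD})\le\min\{q+C_{\rm RD},\ q+(1-\varepsilon)\bar q\}$. The strengthened bound of [13, Proposition 1] is
$$C(C_{\rm RD})\le\max_{p_Xp_{V|X,Z}}\min\{I(X;Y,V)-I(V;X|Z),\ I(X;Y)+C_{\rm RD}-I(V;Z|X)\}.\tag{1}$$

### B. Decode-and-Forward Lower Bound

Decode-and-forward achieves $\min\{q+C_{\rm RD},C_{\rm SR}\}$. If $C_{\rm SR}>q$, it is optimal up to the *corner point* $(C_{\rm RD},R)=(C_{\rm SR}-q,\ C_{\rm SR})$.

### C. Compress-and-Forward Lower Bound

Compress-and-forward achieves
$$\max_{p_Xp_{V|Z}}\{I(X;Y,V): I(Z;V|Y)\le C_{\rm RD}\}.\tag{2}$$
As in [15], take $X$ uniform and obtain $V$ by further erasing $Z$. Parametrize this test channel by $w=P(Z\ne\,?\mid V=\,?)\in[0,1-\varepsilon]$. Then $I(Z;V|X)$, the achieved rate, and the required link rate are, respectively,
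$$\kappa(w)=h(\varepsilon)-\frac{\varepsilon h(w)}{1-w},\quad R_{\rm CF}(w)=\ln2-\frac{\varepsilon\bar q}{1-w},\quad C_{\rm CF}(w)=R_{\rm CF}(w)-q+\kappa(w).$$
All three decrease in $w$, and $C_{\rm CF}(1-\varepsilon)=0$.

### D. Chaining Lower Bound

For $w\in(0,1)$, define
$$\lambda=\frac{\bar q}{\ln(1/w)},\qquad \Lambda=\frac q{\bar q}\ln\frac1w+\ln\frac1{1-w},\qquad g=\lambda\big(\varepsilon\Lambda-h(\varepsilon)\big).\tag{3}$$
Direct substitution gives
$$R_{\rm CF}(w')-\lambda\kappa(w')=C_{\rm SR}+g-\frac{\lambda\varepsilon}{1-w'}\,d(w'\|w).$$
Hence, for $w\le1-\varepsilon$, the line
$$(1+\lambda)R=C_{\rm SR}+g+\lambda(q+C_{\rm RD})\tag{4}$$
is tangent to the compress-and-forward curve at $w$. It passes through the corner point exactly when $g=0$.

The function $\Lambda(w)$ decreases from $\infty$ until it attains its minimum at $w=q/\ln2$. That minimum is below $h(\varepsilon)/\varepsilon$ if and only if $C_{\rm SR}>q$. In that case, let $w^*\in(0,q/\ln2)$ solve $\Lambda(w^*)=h(\varepsilon)/\varepsilon$. By [15, Theorem 1], chaining achieves the segment from the corner point to any compress-and-forward point with a larger link rate. The best such segment gives the achievable rate
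$$R_{\rm ch}(C_{\rm RD})=\begin{cases}q+C_{\rm RD},& C_{\rm RD}\le C_{\rm SR}-q,\\[1mm] C_{\rm SR}+\dfrac{\bar q\,(C_{\rm RD}-C_{\rm SR}+q)}{\bar q+\ln(1/w^*)},& C_{\rm SR}-q<C_{\rm RD}<C_{\rm CF}(w^*),\\[2mm] R_{\rm CF}(w),& C_{\rm RD}=C_{\rm CF}(w),\ 0<w\le w^*,\\[1mm] q+(1-\varepsilon)\bar q,& C_{\rm RD}\ge C_{\rm CF}(0).\end{cases}\tag{5}$$
We call the second range the *chaining interval*.

### E. Partial Decode-Compress-and-Forward Lower Bound

By [3, Theorem 7], as specialized in [15, Section II-G], the rate
$$\min\{I(U;Z)+I(X;Y,V|U),\ I(X;Y)+C_{\rm RD}-I(Z;V|U,X)\}\tag{6}$$
is achievable for every $p_{U,X}p_{V|Z,U}$ such that $I(Z;V|Y,U)\le C_{\rm RD}$.

## III. Main Result

**Theorem 1.** *Consider the relay channel of Section II.*

*(a) If $D_W<\infty$, there is $\varepsilon_0>0$, depending only on $W$, such that for all $\varepsilon\le\varepsilon_0$,*
$$C(C_{\rm RD})=R_{\rm ch}(C_{\rm RD})\qquad\text{for every }C_{\rm RD}\ge0.$$
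*On the chaining interval, this is strictly above the decode-and-forward rate and the rate (2), and strictly below the cut-set bound.*

*(b) If $D_W=\infty$ and $C_{\rm SR}>q$, then $C>R_{\rm ch}$ on the whole chaining interval.*

**Remark 1.** Part (a) covers every nontrivial binary symmetric or binary-input Gaussian direct link. By [15, Theorem 1], the capacity on the chaining interval is then achieved by polar codes with quasi-linear complexity. Part (b) covers the erasure relay channel, which is the running example of [15].

**Remark 2.** The bound (1) cannot give part (a). It allows $V$ to reveal $X$ on a fraction $\mu$ of the erased positions. This lowers the first term by $O(\mu)$ and raises the second by a term of order $\mu\ln(1/\mu)$. After a compensating $O(\mu)$ change in $w$, both terms exceed $R_{\rm ch}$. A relay can really fill in erasures by exploiting the source code, and our task is to show that doing so brings no gain over chaining.

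The converse rests on the following inequality, in which the input is arbitrary.

**Theorem 2.** *Let $D_W<\infty$. There is $w_0\in(0,q/\ln2)$, depending only on $W$, with the following property. Let $0<w\le w_0$, let $\lambda,g$ be as in (3), and assume $g\ge0$. Then, for every $n$, every distribution of $X^n$, and every finite-valued $V$ generated from $Z^n$,*
$$I(X^n;Y^n,V)-I(X^n;Z^n)-\lambda I(Z^n;V|X^n)\le ng.\tag{7}$$
*If equality holds with $n=1$ and $X$ uniform, then $I(Z;V|X)=\kappa(w)$.*

**Corollary 3.** *Let $D_W<\infty$. For every $\varepsilon$, we have $C(C_{\rm CF}(w))=R_{\rm CF}(w)$ for all sufficiently small $w$. If $1-\varepsilon\le w_0$, compress-and-forward achieves the capacity at every $C_{\rm RD}$.*

*Proof of Theorem 1(a) and Corollary 3.* Consider a reliable code of rate $R$ with relay message $V$, and put $a=\frac1nI(Z^n;V|X^n)$. Fano's inequality gives $nR\le I(X^n;Y^n,V)+o(n)$. Moreover,
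$$I(X^n;Y^n,V)=I(X^n;Y^n)+I(Z^n;V|Y^n)-na .$$
Combining these with (7), we obtain
$$R\le q+C_{\rm RD}-a+o(1),\qquad R\le C_{\rm SR}+g+\lambda a+o(1).\tag{8}$$
Eliminating $a$ shows that the capacity lies on or below the line (4) whenever $w\le w_0$ and $g\ge0$.

The condition $g\ge0$ holds for all small $w$, and for all $w$ if $C_{\rm SR}\le q$. This proves the corollary.

Define $\varepsilon_0$ by $h(\varepsilon_0)/\varepsilon_0=\Lambda(w_0)$. For $\varepsilon\le\varepsilon_0$, we have $C_{\rm SR}>q$ and $w^*\le w_0$, and $g\ge0$ on $(0,w^*]$. The lines (4) then match the second and third ranges of (5), and the cut-set bound matches the other two.

The strict comparisons with decode-and-forward and the cut-set bound are visible in (5). A maximizer of (2) satisfies (8) with $w=w^*$ and without the $o(1)$ terms. If it lies on the line (4), both inequalities are tight. Then $X$ is uniform and (7) is an equality, so $a=\kappa(w^*)$ and $C_{\rm RD}=C_{\rm CF}(w^*)$. This value is outside the chaining interval. ∎

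*Proof of Theorem 1(b).* Let $\iota_W(\pi)$ be the mutual information of $W$ with a Bernoulli$(\pi)$ input. Then $\iota_W(\pi)/\pi\to D_W=\infty$ as $\pi\to0$.

In (6), take $U$ uniform, let $X$ differ from $U$ with probability $\mu$, and let $V=\mathbb 1\{Z=U\oplus1\}$. Put $v=P(V=0)=1-\mu(1-\varepsilon)$. The first term of (6) equals
$$C_{\rm SR}+I(X;Y|U,V)-I(X;Z|U,V)=C_{\rm SR}+v\,\iota_W(\mu\varepsilon/v)-\big[vh(\mu\varepsilon/v)-\varepsilon h(\mu)\big],$$
and the bracket is $O(\mu)$. The second term of (6) is $q+C_{\rm RD}-\mu h(\varepsilon)$. The constraint holds for small $\mu$, because $H(V)\to0$.

Take $C_{\rm RD}=C_{\rm SR}-q+x$ and $\mu=\delta x$, with $\delta>0$ fixed. For small $x$, the rate is at least $C_{\rm SR}+(1-\delta)x$. Thus $C$ has right derivative $1$ at the corner point, whereas $R_{\rm ch}$ has slope less than $1$. Since $C$ is concave by time sharing, the claim follows. ∎

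## IV. Proof of the Converse Inequality

We first describe the idea. We bound the left side of (7) by turning $Y^n$ into $Z^n$ one coordinate at a time. This is the Csiszár–Körner telescoping used in [13], and we route it through auxiliary observations in the spirit of [17]. The result is $ng$, minus some nonnegative slack, plus $\lambda$ times a *saving* that comes from erasures which $V$ does not disclose.

A fixed split of the coordinates into decoded and compressed ones produces no saving. A saving requires that the recoverability of an erased bit depend on the other erasures. To measure this dependence, we mark the recoverable erasures at random and bound the dual total correlation of the marked erasure pattern. We show that, for small $\lambda$, the slack outweighs $\lambda$ times the saving.

### A. Three Lemmas

Let $d_0(x\|r)=x\ln(x/r)-x+r$ and $\ln^+=\max\{\ln,0\}$. We use $d\ge d_0$ and the elementary bounds
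$$\max\Big\{\frac{(x-r)^2}{2\max\{x,r\}},\ x\ln^+\frac r{ex}\Big\}\le d_0(x\|r)\le\min\Big\{\frac{(x-r)^2}r,\ \big(2+\ln^+\tfrac xr\big)(\sqrt x-\sqrt r)^2\Big\}.\tag{9}$$

The first lemma is the only place where $D_W<\infty$ is needed.

**Lemma 4.** *There is $\xi\in(0,1/2)$ such that the mutual information $\iota(\pi)$ of the BSC$(\xi)$ satisfies $\iota_W\le\beta\iota$, where $\beta=q/\iota(1/2)<1$.*

*Proof.* The channel $W$ is a mixture of BSCs with crossover probability $(1-\Theta)/2$, where $\Theta\in[0,1]$ is known at the output. Put $z=(1-2\pi)^2$, $\mu_k=\mathbb E\Theta^{2k}$ and $c_k=1/(2k(2k-1))$. Then
$$\iota_W(\pi)=\sum_{k\ge1}c_k\mu_k(1-z^k),\qquad D_W=4\sum_{k\ge1} kc_k\mu_k .$$
Let $\mathsf k$ have law proportional to $c_k\mu_k$. We can write $\iota_W/q=(1-z)(1+zQ(z))$, where $Q(z)=\sum_{l\ge1}P(\mathsf k>l)z^{l-1}$. This function is continuous on $[0,1]$ because $D_W<\infty$.

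Define $Q_\theta$ in the same way, with $\theta^{2k}$ in place of $\mu_k$. By likelihood-ratio ordering, $Q_\theta$ increases to $Q_1$ as $\theta\uparrow1$. Since $\mu_k$ decreases to $0$, the same ordering gives $Q_1>Q$ on $[0,1]$. By compactness, $Q_\theta>Q$ on $[0,1]$ for all $\theta$ near $1$. Take $\xi=(1-\theta)/2$ with $\theta$ close enough to $1$ that also $\beta<1$. ∎

**Lemma 5.** *Let $X,F$ be bits with $s=P(F=1)\le(2e)^{-4}$. Put $y=\min_xP(X=x,F=1)$ and $z=\min_xP(X=x,F=0)$. Then $z+I(X;F)\ge\frac14y\ln(1/s)$.*

*Proof.* Let $x$ attain $z$, and put $y'=P(X=x,F=1)\ge y$. If $z\ge y'/\sqrt s$, we are done. Otherwise $a=P(F=1|X=x)\ge\sqrt s/2$, and
$$I(X;F)\ge P(X=x)\,d(a\|s)\ge y'\ln\frac a{es}\ge\frac{y'}4\ln\frac1s .\qquad∎$$

For a tuple $\Omega=(\Omega_1,\dots,\Omega_n)$, let $\Omega_{-i}$ omit the $i$-th entry. The dual total correlation [18] is
$$\mathcal I=H(\Omega)-\sum_iH(\Omega_i|\Omega_{-i})=\sum_iI(\Omega_i;\Omega_{>i}|\Omega_{<i}).\tag{10}$$
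Austin [19] showed that a tuple with small $\mathcal I$ is a low-information mixture of near-product laws. We need the following variant.

**Lemma 6.** *There is a random variable $\Pi$, generated from $\Omega$, such that*
$$I(\Omega;\Pi)\le2\mathcal I,\qquad\sum_iI(\Omega_i;\Pi|\Omega_{-i})\le2\mathcal I,\qquad\sum_iI(\Omega_i;\Omega_{-i}|\Pi)\le4\mathcal I.$$

*Proof.* Let $P$ contain each index independently with probability $a$, and let $j(a)=\mathbb E_P\sum_iI(\Omega_i;\Omega_{-i}|\Omega_{P\setminus i})$. This function is nonincreasing. Averaging (10) over all orderings gives $\int_0^1j=\mathcal I$, so $j(1/2)\le2\mathcal I$.

Take $a=1/2$. Draw $\Omega'_P$ from the conditional law of $\Omega_P$ given $\Omega_{P^c}$. Independently, draw $\Omega'_{P^c}$ from the conditional law of $\Omega_{P^c}$ given $\Omega_P$. Set $\Pi=(P,\Omega')$.

For each $P$, we have $I(\Omega;\Omega')\le2I(\Omega_P;\Omega_{P^c})\le2\mathcal I$, by (10) with $P$ listed first. For $i\in P$, and symmetrically for $i\in P^c$,
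$$I(\Omega_i;\Omega'|\Omega_{-i})\le I(\Omega_i;\Omega'_{P^c}|\Omega_{P\setminus i})=I(\Omega_i;\Omega_{-i}|\Omega_{P\setminus i}),\qquad H(\Omega_i|\Omega')\le H(\Omega_i|\Omega_{P^c}).$$
After averaging over $P$, both $\sum_iI(\Omega_i;\Pi|\Omega_{-i})$ and $\sum_i[H(\Omega_i|\Pi)-H(\Omega_i|\Omega_{-i})]$ are at most $j(1/2)$. Their sum is $\sum_iI(\Omega_i;\Omega_{-i}|\Pi)$. ∎

### B. Single-Letter Estimates

Set $\iota^*=\iota(1/2)$, $\tau=\beta/5$ and $\rho=3\tau$. A parameter $t\in[(1+\beta)/2,1]$ is fixed in Lemma 7.

Let $\nu$ be the law of a pair of bits $(X_0,E_0)$, which may be dependent. Let $Z_0=\,?$ if $E_0=1$, and $Z_0=X_0$ otherwise. With independent randomness, generate:

- the output $\tilde X_0$ of a BSC$(\xi)$ with input $X_0$;
- a bit $T_0$, equal to $1$ with probability $\tau$ if $E_0=1$ and with probability $t$ if $E_0=0$;
- a Bernoulli$(r)$ bit $B_0^r$, for $r\in\{0,\rho\}$.

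The observation $O_0^r$ consists of $(T_0,B^r_0)$, together with $\tilde X_0$ if either bit is $1$. The observation $\bar O^r_0$ consists of $(Z_0,B_0^r)$, together with $\tilde X_0$ if $B^r_0=1$. Define
$$\bar a=P(E_0=1),\quad a_x=P(E_0=1|X_0=x),\quad\pi=P(X_0=1|E_0=1),\quad y=\bar a\min\{\pi,1-\pi\},$$
and $\iota_b=P(T_0=b)\,I(X_0;\tilde X_0|T_0=b)$. Let
$$G^r_{\rm s}(\nu)=(\beta-r)\iota_0-(1-\beta)\big(\iota_1+I(X_0;T_0)\big),$$
$$G^r_{\rm h}(\nu)=\big(\tau(1-r)+\rho-r\big)\,\bar a\,\iota(\pi)-I(X_0;Z_0|O^r_0),$$
and write $(G_1,G_2,G_3,G_4)=(G^0_{\rm s},G^\rho_{\rm s},G^\rho_{\rm h},G^0_{\rm h})$.

If $X_0$ is uniform and independent of $E_0$, then $G_k=\gamma_k(\bar a)$, where $\gamma_k(a)=p_ka-\ell_k(1-a)$ has the following coefficients.

| | $p_k$ | $\ell_k$ |
|---|---|---|
| $G^r_{\rm s}$ | $\iota^*(\beta-r-(1-r)\tau)$ | $\iota^*(r+(1-r)t-\beta)$ |
| $G^r_{\rm h}$ | $\iota^*(\tau(1-r)+\rho-r)$ | $\ln2-\iota^*(r+(1-r)t)$ |

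All entries are positive, $\sum_kp_k=2q$, and $\sum_k\ell_k=2\bar q$.

Put
$$D_\lambda(a)=\lambda\,d(a\|1-w),\qquad \psi(a)=h(a)-\Lambda a .$$
Since $D_\lambda(a)=\bar q(1-a)-\lambda h(a)-\lambda a\ln(1-w)$, we have, uniformly in $a$ as $w\to0$,
$$\gamma_k(a)+\frac{\ell_k}{\bar q}D_\lambda(a)=p_ka+O(\lambda),\qquad\frac12\sum_k\Big(\gamma_k+\frac{\ell_k}{\bar q}D_\lambda\Big)=-\lambda\psi.\tag{11}$$
Moreover, for fixed $\eta\in(0,1)$ and all small $w$,
$$D_\lambda(a)\ge\frac{\bar q\,(1-w-a)^2}{4\max\{1-a,\eta\}}.\tag{12}$$
For $1-a\le\sqrt w$, this follows from (9). For $1-a>\sqrt w$, it follows from $d(a\|1-w)\ge(1-a)(\frac12\ln\frac1w-1)$.

Let $\nu^\circ$ be the law with $E_0=1$ and $X_0$ uniform. Call $\nu$ *low* if $\bar a\le\eta$, *high* if $\|\nu-\nu^\circ\|_1\le\eta$, and *middle* otherwise. For small $\eta$, a high law has $a_x\ge1-2\eta\ge1/2$ and $|\pi-1/2|\le1/8$. A low law satisfies, by Lemma 5,
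$$I_\nu:=I(X_0;Z_0)=I(X_0;E_0)+(1-\bar a)H(X_0|E_0=0)\ge\tfrac14\,y\ln(1/\bar a).\tag{13}$$

**Lemma 7.** *There are $t<1$ and $c_0>0$ with the following property. For every sufficiently small $\eta$, there is $\zeta\in(0,p_4/4]$ such that, for all sufficiently small $w$, the convex functions*
$$\Gamma_k(a)=\max\Big\{0,\ \ p_ka-\zeta,\ \ \gamma_k(a)+\frac{\ell_k}{2\bar q}D_\lambda(a)\Big\}$$
*satisfy $G_k(\nu)\le\mathbb E\,\Gamma_k(a_{X_0})$ for all $k$ and $\nu$. In addition, $G_4(\nu)\le\mathbb E\,\Gamma_4(a_{X_0})-\zeta$ for middle $\nu$, and $G_4(\nu)\le-c_0I_\nu$ for low $\nu$.*

*Proof.* We first study $G_k$ near $\nu^\circ$. Use the coordinates $\bar a$ and $b_e=\nu(1,e)-\nu(0,e)$, $e\in\{0,1\}$. Each $G_k$ extends smoothly to a neighborhood of $(\bar a,b_0,b_1)=(1,0,0)$. For $G_{\rm h}^r$, this is seen by writing its last term as $H(X_0|O_0^r)-H(X_0|Z_0,O^r_0)$. The function $G_k$ is even in the pair $(b_0,b_1)$. At $\bar a=1$ and $b_0=0$, it equals $p_k\,\iota(\frac{1+b_1}2)/\iota^*$, which is strongly concave. Taylor's theorem gives constants $c',c''>0$ such that, near $\nu^\circ$,
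$$G_k(\nu)\le\gamma_k(\bar a)-c'b_1^2+c''b_0^2.\tag{14}$$
The constants and the neighborhood are uniform in $t\in[(1+\beta)/2,1]$.

Next, we show that $t<1$ can be chosen so that
$$G_k(\nu)<p_k\bar a\qquad\text{whenever }\bar a>0\text{ and }\nu\ne\nu^\circ.\tag{15}$$
Near $\nu^\circ$, this follows from (14), because $|b_0|\le1-\bar a$.

Consider $G^r_{\rm s}$. The ratio $\iota(\pi)/\min\{\pi,1-\pi\}$ lies between two positive constants, and $P(T_0=0)\le\bar a+1-t$. Lemma 5 with $F=1-T_0$ therefore gives $\eta_0>0$ such that $G^r_{\rm s}\le0$ whenever $\bar a\le\eta_0$ and $1-t\le\eta_0$. At $t=1$, concavity of $\iota$ yields
$$G^r_{\rm s}\le p_k\bar a\,\iota(\pi)/\iota^*-(1-\beta)\big[(1-\bar a)I(X_0;\tilde X_0|E_0=0)+I(X_0;T_0)\big].$$
If $\bar a>0$ and the right side equals $p_k\bar a$, then $\pi=1/2$ and $I(X_0;T_0)=0$. Thus $X_0$ is uniform and independent of $E_0$, and the remaining term forces $\bar a=1$. So (15) holds at $t=1$. By continuity, it persists for $t$ near $1$ on the compact set of laws with $\bar a\ge\eta_0$ outside the neighborhood of $\nu^\circ$. Fix such a $t\in[1-\eta_0,1)$.

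Consider $G^r_{\rm h}$. Given $(X_0,Z_0)$, the event $T_0=B_0^r=0$ has a probability that depends only on $Z_0$ and is at least $2c_0:=(1-\rho)(1-t)$. Since $I_\nu=\min_Q\mathbb E\,D(P_{X_0|Z_0}\|Q)$, this event alone contributes at least $2c_0I_\nu$ to $I(X_0;Z_0|O^r_0)$. Hence
$$G^r_{\rm h}\le p_k\bar a\,\iota(\pi)/\iota^*-2c_0I_\nu .$$
This gives (15). Together with (13), it also gives $G_{\rm h}^r\le-c_0I_\nu$ for low $\nu$, if $\eta$ is small.

We now treat the three classes. For low $\nu$, we have $G_k\le0\le\Gamma_k$. For middle $\nu$, (15) and compactness give $G_k\le p_k\bar a-2\zeta$ for some $\zeta>0$. For high $\nu$, note that
$$b_0=w(b_0+b_1)+\mathbb E[(2X_0-1)(1-w-a_{X_0})].$$
Hence $b_0^2\le8w^2b_1^2+8\,\mathbb E(1-w-a_{X_0})^2$. For small $w$, (14) and (12) then give
$$G_k\le\gamma_k(\bar a)+\frac{64c''\eta}{\bar q}\,\mathbb E\,D_\lambda(a_{X_0}),$$
which suffices when $\eta$ is small. ∎

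From now on, $K_0$ denotes constants that depend only on $W$. Constants denoted by $K$ may also depend on $\eta$ and on a parameter $c\in(0,1/4)$ introduced below. Neither depends on $n$, $\varepsilon$, $w$, or the law of $(X^n,V)$. At the end we choose $\eta$, then $c$, then $w_0$.

Since $g\ge0$, we have $\ln(1/\varepsilon)\le\Lambda$. Also, $\lambda\Lambda\to q<1$ as $w\to0$. We may therefore assume
$$\lambda\ln(2e/\varepsilon)\le1.\tag{16}$$

### C. From the Destination to the Relay

We drop the superscript $n$. Let $E_i$ indicate that $Z_i$ is erased, and apply the construction of Section IV-B at every coordinate. To generate $T_i$, draw a uniform $\chi_i\in[0,1]$ and compare it with $\tau$ if $E_i=1$, and with $t$ otherwise. Let $S=S(s)=\{i:\chi_i\le s\}$. This set is independent of $(X,E,\tilde X)$. For $s\ge\tau$, it contains every erased $i$ with $T_i=1$. Conditioning on $\tilde X_S$ will include conditioning on the index set. Define
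$$\Phi(s)=I(X;\tilde X_S|Z).$$
For each $r\in\{0,\rho\}$, the quantity $J=I(X;Y,V)-I(X;Z)$ splits as
$$J=[I(X;V,Y)-I(X;V,O^r)]+[I(X;V,O^r)-I(X;V,\bar O^r)]+\Phi(r).$$

The first bracket telescopes into terms $I(X;Y_i|\mathcal F)-I(X;O^r_i|\mathcal F)$, with $\mathcal F=(V,O^r_{<i},Y_{>i})$. Let $\nu$ be the conditional law of $(X_i,E_i)$ given $\mathcal F$. Lemma 4 gives $I(X;Y_i|\mathcal F)\le\beta I(X_i;T_i,\tilde X_i|\mathcal F)$, and clearly $I(X;O_i^r|\mathcal F)\ge I(X_i;O^r_i|\mathcal F)$. So the term is at most $\mathbb E\,G^r_{\rm s}(\nu)$.

The second bracket telescopes with $\mathcal F=(V,\bar O^r_{<i},O^r_{>i})$. With $\nu$ defined in the same way, its $i$-th term is
$$I(X;O^r_i|\bar O^r_i,\mathcal F)-I(X;Z_i|O^r_i,\mathcal F)=\mathbb E\big[G^r_{\rm h}(\nu)-(\rho-r)\bar a\,\iota(\pi)\big]-I(X;E_i|X_i,T_i,\mathcal F).$$

Let $\nu_{k,i}$ be the law that appears with $G_k$ at coordinate $i$. For $k=4$, write $\mathcal F_i=(V,Z_{<i},O^0_{>i})$ and $\nu_i=\nu_{4,i}$, and let $\bar a_i,\pi_i,y_i$ be the parameters of $\nu_i$. Put $A=\sum_i\mathbb E[\bar a_i\,\iota(\pi_i)]$. Adding the two values of $r$ gives
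$$2J\le\sum_{i,k}\mathbb E\,G_k(\nu_{k,i})-\Delta_0-\Delta_1,\tag{17}$$
where
$$\Delta_0=\rho A-\Phi(\rho),\qquad\Delta_1=\sum_iI(X;E_i|X_i,T_i,\mathcal F_i).$$

We next show that $\Delta_0$ controls the posterior correlations at a suitable level $s$, by a version of the pinning argument of [20]. Let
$$m_i=P(X_i=1|Z_{-i},\tilde X_{S\setminus i}),\qquad{\rm Cov}_{ij}={\rm Cov}(X_i,X_j\,|\,Z_{-\{i,j\}},\tilde X_{S\setminus\{i,j\}}).$$
Differentiating the polynomial $\Phi$ and using Pinsker's inequality,
$$\Phi'(s)=\sum_i\mathbb E[E_i\,\iota(m_i)],\qquad-\Phi''(s)=\sum_{i\ne j}I(\tilde X_i;\tilde X_j|Z,\tilde X_{S\setminus\{i,j\}})\ge8(1-2\xi)^4\varepsilon^2\sum_{i\ne j}\mathbb E\,{\rm Cov}_{ij}^2 .$$

For $s\ge\tau$ and given $E_i=1$, the variable $\mathcal F_i$ can be generated from $Z_{-i}$ and the samples $\tilde X_j$ with $j\in S$, $j>i$. Here we use that $V$ is generated from $Z$. The chain rule for $\Phi(\tau)$, taken in decreasing order, therefore gives $\Phi(\tau)\le\tau A$. For the same reason, $\pi_i=\mathbb E[m_i|\mathcal F_i,E_i=1]$. By strong concavity of $\iota$,
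$$A-\Phi'(s)\ge2(1-2\xi)^2\sum_i\mathbb E[E_i(m_i-\pi_i)^2]\qquad(s\ge\tau).$$
Thus $\Delta_0\ge\int_\tau^{3\tau}(A-\Phi')$, and the integrand is nonnegative and nondecreasing. It is therefore at most $\Delta_0/\tau$ on $[\tau,2\tau]$. By the mean value theorem, some $s\in[\tau,2\tau]$ also has $-\Phi''(s)\le\Delta_0/\tau^2$. Fix this $s$. Then
$$\sum_i\mathbb E[E_i(m_i-\pi_i)^2]+\varepsilon^2\sum_{i\ne j}\mathbb E\,{\rm Cov}_{ij}^2\le K_0\Delta_0.\tag{18}$$
Let $u_i=\min\{m_i,1-m_i\}$. Jensen's inequality and (18) give
$$\mathbb E[E_iu_i|\mathcal F_i]\le y_i,\qquad\sum_iP(E_i=1,\ u_i<\tfrac14,\ \nu_i\text{ high})\le K_0\Delta_0.\tag{19}$$

### D. Marking the Recoverable Erasures

Put $u^*=c\xi^2/8$. Let $\phi_1$ equal $1$ on $[0,u^*/2]$ and $0$ on $[u^*,1/2]$. Let $\phi_2$ equal $1$ on $[0,1/8]$ and $0$ on $[1/4,1/2]$. Interpolate both linearly, and set
$$f_i=(1-\sqrt\lambda)\,\phi_1(u_i)^2+\sqrt\lambda\,\phi_2(u_i)^2 .$$
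Thus $f_i=1$ if $u_i\le u^*/2$, and $f_i=0$ if $u_i\ge1/4$.

Let $\Xi=(X,Y,\tilde X,B^\rho)$ and $\omega_i=(E_i,T_i,E_i\mathbb 1\{i\in S\})$. The $\omega_i$ are independent of each other and of $\Xi$, and $f_i$ is a function of $(\Xi,\omega_{-i})$. Given all the variables introduced so far, draw independent marks $M_i\sim{\rm Bernoulli}(E_if_i/2)$. Put $\Omega_i=(\omega_i,M_i)$, and let $\mathcal I$ be the dual total correlation of $\Omega$ given $\Xi$. The terms $H(M_i|\Xi,\omega)$ cancel in (10), so
$$\mathcal I=\sum_jI(\omega_j;M_{-j}|\Xi,\omega_{-j}).\tag{20}$$

**Lemma 8.** *Let $N=\sum_j\mathbb E[E_ju_j\mathbb 1\{u_j<c\}]$. Then $\lambda\mathcal I\le N+K\sqrt\lambda\,\Delta_0$.*

*Proof.* Fix $j$ and $(\Xi,\omega_{-j})$. The marks $M_{-j}$ depend on $\omega_j$ only through its *state*: unerased, erased and in $S$, or erased and not in $S$. The state has entropy at most $\varepsilon\ln(2e/\varepsilon)$.

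Call $j$ *bad* if the posterior $m_j$ gives the true value of $X_j$ probability less than $c$. This event has probability $\mathbb E[u_j\mathbb 1\{u_j<c\}]$. By (16), bad indices contribute at most $N$ to $\lambda\mathcal I$.

Suppose that $j$ is not bad. The marks are independent given the state, so $I(\omega_j;M_{-j})\le\sum_{i\ne j}I(\omega_j;M_i)$, and only erased $i$ contribute. Fix such an $i$. Under the posterior that defines ${\rm Cov}_{ij}$, the true value of $X_j$ has probability at least $c\xi$. After conditioning on $\tilde X_j$, it has probability at least $c\xi^2$. Bayes' rule now has two consequences:

1. The values of $u_i$ in the three states differ by at most $K|{\rm Cov}_{ij}|$.
2. The value of $u_i$ in the unerased state is at most $1/(c\xi^2)$ times its value in either erased state.

For a nonnegative function $\varphi$ of the state, let ${\rm Ent}(\varphi)=\min_r\mathbb E\,d_0(\varphi\|r)$, and let $\varphi^{\rm un}$ be its value in the unerased state. The functional Ent is homogeneous and subadditive, and
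$$I(\omega_j;M_i)={\rm Ent}(f_i/2)+{\rm Ent}(1-f_i/2).$$
By (9) with $r=1-f_i^{\rm un}/2$, the second term is at most $K\varepsilon\,{\rm Cov}_{ij}^2$. For the first term there are two cases.

Suppose that $\phi_1(u_i)>0$ in some erased state. Then $u_i^{\rm un}\le1/8$, so $f_i^{\rm un}\ge\sqrt\lambda$. By (9), ${\rm Ent}(f_i)\le K\varepsilon\,{\rm Cov}^2_{ij}/\sqrt\lambda$.

Suppose instead that $\phi_1(u_i)=0$ in both erased states. Then ${\rm Ent}(\phi_1^2)\le\varepsilon(\phi_1^{\rm un})^2\le K\varepsilon\,{\rm Cov}_{ij}^2$. Let $\delta=\max|\phi_2-\phi_2^{\rm un}|$ over the three states, and take $\sqrt r=\phi_2^{\rm un}+\sqrt\varepsilon\,\delta$. Then $\phi_2^2\le r/\varepsilon$, and (9) gives ${\rm Ent}(\phi_2^2)\le\varepsilon\delta^2(10+4\ln\frac1\varepsilon)$. By (16), we again obtain ${\rm Ent}(f_i)\le K\varepsilon\,{\rm Cov}^2_{ij}/\sqrt\lambda$.

Since $E_i$ is independent of ${\rm Cov}_{ij}$, summing and applying (18) completes the proof. ∎

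### E. The Cost of Describing the Erasures

Apply Lemma 6 conditionally on $\Xi$ to obtain $\Pi$. Define
$$\mathcal H_i^-=(\Xi,V,\Pi,T_{<i}),\qquad\mathcal H_i=(\Xi,V,\Pi,\Omega_{<i},T_{>i}),$$
and let $\alpha_i^-=P(E_i=1|\mathcal H^-_i)$ and $\alpha_i=P(E_i=1|\mathcal H_i)$. Put $L=2/(\tau(1-t))$.

**Lemma 9.** *We have*
$$I(Z;V|X)\ge\sum_i\big[h(\varepsilon)-\mathbb Eh(\alpha_i)-L\,\mathbb E(\alpha_i-\alpha_i^-)^2\big]-K_0\mathcal I.$$

*Proof.* Let $\mathcal I_i=I(\omega_i;\Omega_{-i},\Pi|\Xi)$. By (20) and Lemma 6, $\sum_i\mathcal I_i\le3\mathcal I$. We have $I(Z;V|X)=I(\Omega,\Pi;V|\Xi)\ge I(\Omega;V|\Xi,\Pi)$. Reveal first the $T_i$ and then the $\Omega_i$. The chain rule gives
$$I(Z;V|X)\ge\sum_i\big[I(T_i;\mathcal H_i^-)+I(E_i;\mathcal H_i|T_i)-2\mathcal I_i\big]\ge\sum_i\big[I(E_i;\mathcal H_i)-I(T_i;\mathcal H_i|\mathcal H_i^-)-2\mathcal I_i\big].$$
Here $I(E_i;\mathcal H_i)=h(\varepsilon)-\mathbb Eh(\alpha_i)$.

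Let $\bar t(a)=a\tau+(1-a)t$. By the inequalities of Jensen and Pinsker,
$$\mathbb E\big(P(T_i=1|\mathcal H_i)-\bar t(\alpha_i)\big)^2\le I(T_i;\mathcal H_i|E_i)\le\mathcal I_i .$$
Since $d(x\|r)\le(x-r)^2/(r(1-r))$, we conclude that
$$I(T_i;\mathcal H_i|\mathcal H_i^-)\le\mathbb E\,d\big(P(T_i=1|\mathcal H_i)\,\|\,\bar t(\alpha_i^-)\big)\le L\,\mathbb E(\alpha_i-\alpha_i^-)^2+L\,\mathcal I_i.\qquad∎$$

We now combine this lemma with (17). Let $e_0$ solve $h(e_0)=\Lambda e_0$. The condition $g\ge0$ means $e_0\le\varepsilon$, and $e_0\to0$ as $w\to0$. Set
$$\tilde b_i=\min\{2P(M_i=1|\Xi,\Pi),\,e_0\}.$$
Obtain $\tilde\Gamma_1$ from $\Gamma_1$ by adding to its three branches, respectively,
$$2\lambda L(a-\tilde b_i)^2,\qquad 2\lambda La^2,\qquad 2\lambda L(1-w-a)^2 .$$
Let $\tilde\Gamma_k=\Gamma_k$ for $k\ge2$. The function $\tilde\Gamma_1(a)-2\lambda La^2$ is convex and is determined by $\mathcal H_i^-$. Hence
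$$\mathbb E\,\Gamma_1(\alpha_i^-)+2\lambda L\,\mathbb E(\alpha_i-\alpha_i^-)^2\le\mathbb E\,\tilde\Gamma_1(\alpha_i).\tag{21}$$

Choose $\eta_1\le\min\{\tau/4,1/(6L)\}$, depending on $\eta$, so small that on $[0,\eta_1]$ each $\tilde\Gamma_k$ equals its first branch for all small $w$. This is possible by (11). For $a>\eta_1$, the first two branches lie below $\gamma_k+\ell_kD_\lambda/\bar q$ by a positive constant, again by (11). The third lies below it by at least $\ell_kD_\lambda/(4\bar q)$, by (12). Thus there is $\zeta'>0$, depending on $\eta$, such that for small $w$
$$\frac12\sum_k\tilde\Gamma_k(a)+\lambda\psi(a)\le\begin{cases}\lambda\big[\psi(a)+L(a-\tilde b_i)^2\big],&a\le\eta_1,\\-\zeta'D_\lambda(a),&a>\eta_1.\end{cases}\tag{22}$$

Define the remaining slack terms
$$\Delta_2=\sum_i\mathbb E[I_{\nu_i};\,\nu_i\text{ low}],\qquad\Delta_3=\sum_i\big[P(\nu_i\text{ middle})+P(\nu_i\text{ low},\,\alpha_i>\tfrac12)\big],$$
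$$\Delta_4=\sum_i\mathbb E[D_\lambda(\alpha_i);\,\alpha_i>\eta_1],\qquad\Delta=\Delta_0+\dots+\Delta_4,$$
and the saving
$$\Psi=\sum_i\mathbb E\big[\psi(\alpha_i)+L(\alpha_i-\tilde b_i)^2;\ \alpha_i\le\eta_1\big].$$

The conditioning that defines $\nu_{k,i}$, together with $X_i$, is a function of $\mathcal H_i$. For $k=1$, it is a function of $\mathcal H_i^-$. By Lemma 7 and Jensen's inequality, $\mathbb EG_1(\nu_{1,i})\le\mathbb E\Gamma_1(\alpha_i^-)$, and $\mathbb EG_k(\nu_{k,i})\le\mathbb E\Gamma_k(\alpha_i)$ for $k=2,3$. Since $\Gamma_4\ge\zeta$ on $(1/2,1]$, the last part of Lemma 7 gives
$$\sum_i\mathbb EG_4(\nu_i)\le\sum_i\mathbb E\Gamma_4(\alpha_i)-c_0\Delta_2-\zeta\Delta_3 .$$
Finally, $-\lambda[h(\varepsilon)-\mathbb Eh(\alpha_i)]=g+\lambda\mathbb E\psi(\alpha_i)$. Combining (17), Lemma 9, (21) and (22), we obtain
$$J-\lambda I(Z;V|X)-ng\le-\tfrac12(\Delta_0+\Delta_1+c_0\Delta_2+\zeta\Delta_3)-\zeta'\Delta_4+\lambda\Psi+K_0\lambda\mathcal I.\tag{23}$$

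### F. Bounding the Saving

**Lemma 10.** $\Psi\le K_0\mathcal I+K\Delta$.

*Proof.* Split $\alpha_i=\alpha_i'+\alpha_i''$, where $\alpha_i'=\mathbb E[E_if_i|\mathcal H_i]$. Let
$$\sigma_i=\mathbb E[E_if_i|\Xi,\Omega_{<i}]=2P(M_i=1|\Xi,\Omega_{<i}),\qquad b_i=\min\{\sigma_i,e_0\}.$$
Since $h(a)/a$ is decreasing and at most $\ln(e/a)$,
$$\psi(\alpha_i)+L(\alpha_i-\tilde b_i)^2\le\big[\psi(\alpha_i')+3L(\alpha_i'-b_i)^2\big]+(1+3L)\,\alpha_i''\ln\frac e{\alpha_i}+3L(b_i-\tilde b_i)^2.\tag{24}$$
We bound the three terms, each on the event $\alpha_i\le\eta_1$.

*First term.* Assume that $w$ is small enough that $e_0\le\eta_1$. Let $\psi^\flat$ equal $\psi$ on $[0,e_0]$ and continue it by its tangent at $e_0$. The slope of this tangent is $\ln(1-e_0)/e_0\in[-2,0)$. Extend $\psi(a)+3L(a-b_i)^2$ from $[0,e_0]$ in the same way, and call the result $\psi_i$.

Since $\eta_1\le1/(6L)$, the function $\psi_i$ is concave and dominates $\psi(a)+3L(a-b_i)^2$ on $[0,\eta_1]$. Also, $\psi_i(a)\ge-2a$ and $\psi_i(\sigma_i)=\psi^\flat(\sigma_i)$. By Jensen's inequality, the first term contributes at most
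$$\mathbb E\psi^\flat(\sigma_i)+2\,\mathbb E[E_if_i;\,\alpha_i>\eta_1].\tag{25}$$

To bound the last expectation, separate the event $\alpha_i\le1/2$, on which $D_\lambda(\alpha_i)$ is bounded below by a positive constant. On its complement, the low and middle classes are counted by $\Delta_3$, and the high class is covered by (19). The sum over $i$ is at most $K\Delta$.

Let $\sigma_i^+=2P(M_i=1|\Xi,\Omega_{-i})$. The function $\psi^\flat(a)+2a\ln a$ is convex, so
$$\mathbb E\psi^\flat(\sigma_i)\le\mathbb E\psi^\flat(\sigma_i^+)+2\,\mathbb E\,d_0(\sigma_i^+\|\sigma_i)\le\mathbb E\psi^\flat(\varepsilon f_i)+4I(\Omega_i;\Omega_{>i}|\Xi,\Omega_{<i}).$$
The last step uses concavity of $\psi^\flat$ and $\mathbb E[\sigma_i^+|\Xi,\omega_{-i}]=\varepsilon f_i$. The information terms sum to $4\mathcal I$.

We have $\psi^\flat(0)=0$, $\psi^\flat(\varepsilon)\le0$, and $\psi^\flat\le2e_0\le2\varepsilon$. Hence
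$$\mathbb E\psi^\flat(\varepsilon f_i)\le2P\big(E_i=1,\ u^*/2<u_i<\tfrac14\big).$$
These probabilities sum to at most $K\Delta$. Indeed, for low $\nu_i$, use Markov's inequality with (19) and (13). For middle $\nu_i$, use $\Delta_3$. For high $\nu_i$, use (19).

*Second term.* Let
$$a_i=P(E_i=1|\mathcal F_i,X_i),\qquad\hat a_i=\mathbb E\big[P(E_i=1|\mathcal F_i,X_i,T_i)\,\big|\,\mathcal H_i\big].$$
Bayes' rule gives $\hat a_i\ge\tau a_i$. By joint convexity of $d$ and the chain rule,
$$\begin{aligned}\mathbb E\,d(\alpha_i\|\hat a_i)&\le I(E_i;\mathcal H_i|\mathcal F_i,X_i,T_i)\\&=I(E_i;X|\mathcal F_i,X_i,T_i)+I(E_i;M_{<i}|\Xi,V,T,\omega_{<i})+I(E_i;\Pi|\Xi,V,T,\Omega_{<i}).\end{aligned}$$
Here we used that $(\Xi,\omega_{<i})$ is independent of $E_i$ given $(X,\mathcal F_i,T_i)$. The first terms sum to $\Delta_1$, and the third to at most $I(\Omega;\Pi|\Xi)\le2\mathcal I$. For the second terms, use
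$$\sum_iI(\omega_i;M_{<i}|\Xi,V,T,\omega_{<i})=\sum_kI(M_k;\omega_{>k}|\Xi,V,T,\omega_{\le k},M_{<k}).$$
Since $M_k$ is generated from $(\Xi,\omega)$, removing $(V,T)$ from the conditioning can only increase the right side. The same identity without $(V,T)$, together with (20), then bounds it by $\mathcal I$. Therefore
$$\sum_i\mathbb E\,d(\alpha_i\|\hat a_i)\le\Delta_1+3\mathcal I.\tag{26}$$

Note that $\alpha_i''\ln(e/\alpha_i)\le1$. So middle laws contribute at most $\Delta_3$. For a high law, $\hat a_i\ge\tau/2$ while $\alpha_i\le\tau/4$, and Pinsker's inequality gives $1\le8\tau^{-2}d(\alpha_i\|\hat a_i)$. For a low law, multiply
$$\ln\frac e{\alpha_i}\le\ln\frac{e^3}{\tau\bar a_i}+\ln^+\frac{\bar a_i}{ea_i}+\ln^+\frac{\hat a_i}{e\alpha_i}$$
by $E_i(1-f_i)$ and take expectations. The three parts are bounded as follows.

- Since $1-f_i\le2u_i/u^*$, (19) and (13) bound the first by $K\,\mathbb E[I_{\nu_i};\nu_i\text{ low}]$.
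- By (9), the second is at most $\mathbb E[d(a_i\|\bar a_i);\nu_i\text{ low}]\le\mathbb E[I_{\nu_i};\nu_i\text{ low}]$.
- By (9), the third is at most $\mathbb E\,d(\alpha_i\|\hat a_i)$.

By (26), the second term of (24) sums to at most $K_0\mathcal I+K\Delta$.

*Third term.* Compare both $P(M_i=1|\Xi,\Omega_{<i})$ and $P(M_i=1|\Xi,\Pi)$ with $P(M_i=1|\Xi,\Omega_{-i},\Pi)$. By Pinsker's inequality, (10) and Lemma 6,
$$\sum_i\mathbb E(b_i-\tilde b_i)^2\le4\sum_i\big[I(\Omega_i;\Omega_{>i},\Pi|\Xi,\Omega_{<i})+I(\Omega_i;\Omega_{-i}|\Xi,\Pi)\big]\le28\,\mathcal I.\qquad∎$$

### G. Proof of Theorem 2

By Lemmas 8 and 10, the last two terms of (23) are at most $K_0N+K\sqrt\lambda\,\Delta$. Split $N$ according to the class of $\nu_j$. By (13) and (19),
$$N\le\frac{4\Delta_2}{\ln(1/\eta)}+c\,(\Delta_3+K_0\Delta_0).$$
Recall that $K_0$ and $c_0$ do not depend on $\eta$ or $c$. Choose $\eta$ small, which fixes $\zeta$, $\eta_1$ and $\zeta'$, and then choose $c$ small, so that
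$$K_0N\le\tfrac14(\Delta_0+c_0\Delta_2+\zeta\Delta_3).$$
Now $K$ is fixed. For a sufficiently small $w_0$, (23) becomes
$$J-\lambda I(Z;V|X)\le ng-\delta_0\Delta$$
with a constant $\delta_0>0$. This proves (7).

Finally, suppose that equality holds with $n=1$ and $X$ uniform. Then $\Delta=0$, $\pi_1=1/2$, and $\alpha_1=P(E_1=1|X,V)$. There are no middle laws. Low laws have $\bar a_1=0$, by (13). High laws have $\alpha_1=1-w$, because $\Delta_4=0$. Hence $\alpha_1\in\{0,1-w\}$, and $I(Z;V|X)=h(\varepsilon)-\mathbb Eh(\alpha_1)=\kappa(w)$. ∎

## V. Concluding Remarks

We have shown that the chained rate of [15] is the capacity at every relay rate when the relay has a sufficiently strong erasure link and the direct link has $D_W<\infty$. In this regime, no scheme gains anything over alternating between full decoding and plain compression.

Two questions remain open. First, the threshold $\varepsilon_0$ comes from compactness, and the value implicit in our proof is very small. Its true size is unknown. Second, we have not determined the capacity when $D_W=\infty$, and in particular when both links are erasure channels. Theorem 1(b) shows that a different formula is needed there, because a sparse signal superimposed on the decoded layer beats (5).
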